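# Exact Risk Constants for the Gibbs Posterior with GMM Empirical Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Jiang and Tanner showed that the Gibbs posterior built on the GMM (generalized method of moments) criterion has risk $O(p\log n/n)$, without identification, in dimension $p=o(n^{1/2}/\log n)$. They asked whether the logarithm is needed. We determine the minimax risk under their conditions, including its constant, for all $p=o(n/\log n)$. It equals $(2+o(1))\sigma^2p\log(pn^{\xi+1/2})/n$, where $\sigma^2$ bounds the second moments and $n^\xi$ bounds the derivatives of the expected moments. Hence no estimator can remove the logarithm. A Gibbs posterior with a trimmed criterion attains this risk without boundedness or entropy conditions. We also find the exact worst-case risk for the ordinary criterion. It has the minimax order if and only if $p=O(n^{1/2}/\log n)$, and it tends to zero if and only if $p=o(n^{2/3}/(\log n)^{1/3})$. In quantile regression, a lower temperature removes the logarithm.

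## 1 Introduction

Moment conditions specify a model without specifying a likelihood. Let $D_1,\dots,D_n$ be iid copies of $D\sim P$, and let $g(D,\theta)\in\Re^p$ be a known moment function of $\theta\in\Re^p$. Write $\mu(\theta)=\mathrm E\,g(D,\theta)$ and $\bar g(\theta)=n^{-1}\sum_i g(D_i,\theta)$. The theoretical and empirical GMM risks are

$$R(\theta)=\|\mu(\theta)\|^2,\qquad R_n(\theta)=\|\bar g(\theta)\|^2. \tag{1}$$

Given a prior $\pi$ and a scalar $\lambda=n\psi>0$, the Gibbs posterior is

$$Q(\mathrm d\theta)=Z^{-1}e^{-\lambda R_n(\theta)}\pi(\mathrm d\theta),\qquad Z=\int e^{-\lambda R_n(\theta)}\pi(\mathrm d\theta). \tag{2}$$

We call $\psi$ the inverse temperature. We write $PQ$ for probability and expectation over both the data and a draw $\tilde\theta\sim Q$.

Chernozhukov and Hong (2003) and Belloni and Chernozhukov (2009) established normal approximations to (2) in identified models, and Andrews and Mikusheva (2022) studied quasi-Bayes rules under weak identification. The work closest to ours is Li, Jiang and Tanner (2014), hereafter LJT. Their Theorem 1 uses no identification and gives $R(\tilde\theta)=O(p\log n/n)$, in mean and with probability $1-2n^{-2}$. It requires bounded moment functions, a bracketing entropy bound, and $p=o(n^{1/2}/\log n)$. Their Remark 3 leaves open whether the logarithm can be removed.

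Later general theories of Gibbs posteriors, such as Grünwald and Mehta (2020) and Syring and Martin (2023), mainly concern averages of a loss function. Minsker and Yao (2022) robustify the log-likelihood in a posterior. Rohatgi and Syrgkanis (2022) give finite-sample bounds for a robust GMM estimator, assuming differentiable moments and strong identification. We are not aware of a minimax lower bound or an exact constant in the setting of LJT.

This paper makes four contributions.

1. We find the exact asymptotic minimax risk for all $p=o(n/\log n)$, also allowing vanishing misspecification (Theorem 2). The lower bound holds under all the conditions of LJT, so their question has a negative answer.

2. We attain this risk by a Gibbs posterior whose empirical risk is the value of a semidefinite program. The proof rests on a nonasymptotic oracle inequality that needs only second moments (Proposition 2).

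3. We find the exact worst-case risk of the ordinary posterior (Theorem 1). Beyond $p\asymp n^{1/2}/\log n$ it is suboptimal at every temperature, so a change of criterion is needed.

4. For the quantile regression example of LJT, we show that the logarithm is necessary at their temperature and disappears when $\lambda=n\log n$ (Theorem 3).

Section 2 gives a general inequality, which Section 3 applies to the ordinary GMM risk. Section 4 derives the oracle inequality for the trimmed risk. Section 5 treats the minimax risk and quantile regression, and Section 6 discusses limitations. The theorems are proved in the appendix.

## 2 A general inequality without uniform coverage

The inequalities of LJT require an interval that covers $R_n(\theta)$ for all $\theta$ simultaneously. We use instead the distribution of $R_n(\theta)$ at each single $\theta$. In this section $R_n$ is any finite, nonnegative, jointly measurable empirical risk. Define

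$$L(\theta)=-\log \mathrm E\,e^{-\lambda R_n(\theta)}.$$

**Proposition 1.** *Let $G$ be a measurable set with $\pi(G)=e^{-K}>0$.*

*(i) For any $b,u\ge0$,*
$$PQ\big(L(\tilde\theta)>K+\lambda b+u\big)\le 2e^{-u}+2\sup_{\theta\in G}P(R_n(\theta)>b).$$

*(ii) $PQ\,L(\tilde\theta)\le K+\lambda\sup_{\theta\in G}\mathrm E R_n(\theta)$.*

**Remark 1.** This is a form of the information inequality of Zhang (2006), and we claim no novelty for it. For additive risks, $L$ is $n$ times a one-observation quantity. For the GMM risk we recover a product structure from

$$\lambda\|x\|^2\ge n\gamma^\top x-\frac{n\|\gamma\|^2}{4\psi},\qquad\text{valid for all vectors } x,\gamma. \tag{3}$$

**Proof of Proposition 1:**

Fubini's theorem gives $PQ[Ze^{L(\tilde\theta)}]=\int e^{L}\,\mathrm E e^{-\lambda R_n}\,\mathrm d\pi=1$. Let $\pi_G$ be the prior conditioned on $G$.

For (i): By Markov's inequality, $\pi_G(R_n>b)\le1/2$ outside an event of probability at most $2\sup_GP(R_n>b)$. In that case $Z\ge e^{-K-\lambda b}/2$, and $L(\tilde\theta)>K+\lambda b+u$ forces $Ze^{L(\tilde\theta)}>e^u/2$. The last event has probability at most $2e^{-u}$.

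For (ii): Since $L\le Ze^L-1-\log Z$, we have $PQ\,L\le \mathrm E(-\log Z)$. Jensen's inequality gives $-\log Z\le K+\lambda\int R_n\,\mathrm d\pi_G$. ■

## 3 Example: Exact convergence of the ordinary GMM risk

Let $\Theta_n=\{\theta\in\Re^p:\|\theta\|\le\sqrt p\log n\}$. We use the conditions of LJT, with their numbering. The positive constants $\zeta,\sigma,c_g,\xi,c_1,c_2$ are fixed. [1]

(G1) The prior is supported on $\Theta_n$, and $\pi(\|\theta-\theta_0\|<\delta)\ge(\delta n^{-\zeta})^p$ for all $\theta_0\in\Theta_n$ and all $\delta$ below a fixed constant.

(G2) $\mathrm E[g(D,\theta)g(D,\theta)^\top]\preceq\sigma^2\mathrm{Id}$ for all $\theta\in\Theta_n$.

(G3) $|g(D,\theta)|_\infty\le c_g\sqrt{\log n}$ almost surely, for all $\theta\in\Theta_n$.

(G4) $\mu$ is continuously differentiable on $\Theta_n$, with $|\partial\mu_j/\partial\theta_k|\le n^\xi$ for all $j,k$.

(G5) For $0<\delta\le1$, the functions $\eta^\top[g(\cdot,\theta)-\mu(\theta)]$, with $\|\eta\|=1$ and $\theta\in\Theta_n$, have $L_1$ bracketing entropy at most $c_1p\log(c_2n/\delta)$ at scale $\delta$.

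A *problem* is a pair $(P,g)$. Let $\mathcal M_n(R^*)$ be the class of problems that satisfy G2 and G4 and have $\min_{\Theta_n}R=R^*$. Let $\mathcal B_n(R^*)$ be the subclass that also satisfies G3 and G5. The setting of LJT is $\mathcal B_n(0)$. Define

$$\kappa_n=p\log(p\,n^{\xi+1/2}),\qquad B=c_g\sqrt{p\log n},\qquad I(t)=\frac{n\sigma^2}{B^2}\,h\Big(\frac{Bt}{\sigma^2}\Big),$$

where $h(y)=(1+y)\log(1+y)-y$ is Bennett's function, and set

$$\Gamma_n=\max\{t+s:\ t,s\ge0,\ I(t)+n\psi s^2\le\kappa_n\}. \tag{4}$$

**Theorem 1.** *Suppose $p\log n=o(n)$ and $\psi>0$ is fixed. Let $Q$ be given by (1) and (2). Unless stated otherwise, $\lambda=n\psi$ and the prior is uniform on $\Theta_n$.*

*(i) Uniformly over the problems in $\mathcal M_n(0)$ that satisfy G3,*
$$PQ\,R(\tilde\theta)\le(1+o(1))\Gamma_n^2 .$$
*For any prior satisfying G1, there is a constant $C$ such that $PQ\,R(\tilde\theta)\le C\Gamma_n^2$ and $PQ(R(\tilde\theta)>C\Gamma_n^2)\le n^{-2}$ for these problems and all large $n$.*

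*(ii) For each $\delta\in(0,1/2]$ there are problems in $\mathcal B_n(0)$ for which*
$$PQ\big(R(\tilde\theta)\ge(1-\delta)^4\min\{\Gamma_n^2,\delta\sigma^2\}\big)\to1 .$$
*In particular, $\sup_{\mathcal B_n(0)}PQ\,R(\tilde\theta)=(1+o(1))\Gamma_n^2$ whenever $\Gamma_n\to0$.*

*(iii) If $p\log n/\sqrt n\to\infty$, there are a constant $c>0$ and problems in $\mathcal B_n(0)$ for which $PQ(R(\tilde\theta)\ge c\min\{\Gamma_n^2,1\})\to1$, whatever sequence $\lambda>0$ is used in (2).*

**Remark 2.** Put $z=B^2\kappa_n/(n\sigma^2)\asymp(p\log n)^2/n$. The solution of $I(t_1)=\kappa_n$ is $t_1=\sigma^2h^{-1}(z)/B$, and $t_1\le\Gamma_n\le t_1+\sqrt{\kappa_n/(n\psi)}$. Since $h(y)\sim y^2/2$ at zero and $h(y)\sim y\log y$ at infinity, (4) gives

$$\Gamma_n^2\sim\begin{cases}\Big(2\sigma^2+\dfrac1\psi\Big)\dfrac{\kappa_n}{n}, & p\log n/\sqrt n\to0,\\[3mm] \dfrac{c_g^2\,\kappa_n^2\,p\log n}{4n^2\log^2(p\log n/\sqrt n)}, & p\log n/\sqrt n\to\infty.\end{cases}$$

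The first line sharpens Theorem 1 of LJT to an exact constant and shows that G5 is not needed there. The worst-case risk is $O(p\log n/n)$ if and only if $p=O(n^{1/2}/\log n)$. It tends to zero if and only if $p=o(n^{2/3}/(\log n)^{1/3})$.

**Remark 3.** The near-roots of $\mu$ can have prior mass as small as about $e^{-\kappa_n}$. At a parameter with $\|\mu\|=t+s$, sampling error can reduce the norm by $t$ with probability about $e^{-I(t)}$. The remainder then receives Gibbs weight $e^{-\lambda s^2}$. Formula (4) balances these quantities. The construction that realizes the balance is modeled on the random energy model of Derrida (1981).

## 4 General oracle inequalities for a trimmed GMM risk

The ordinary criterion fails because a few large observations can cancel a nonzero mean. Such observations also inflate the sample second moment matrix. We therefore constrain that matrix, and charge for the downweighting needed to meet the constraint.

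In this section the parameter space and the prior are arbitrary, and $g$ takes values in $\Re^q$ for any $q$. Fix $\varepsilon\in(0,1/2]$ and put $\tau^2=\sigma^2(1+\varepsilon)/(1-\varepsilon)$. With $g_i=g(D_i,\theta)$, define

$$\mathcal W(\theta)=\Big\{w\in[0,1]^n:\ \sum_iw_ig_ig_i^\top\preceq n\tau^2\mathrm{Id}\Big\},\qquad \bar g_w=\frac1n\sum_iw_ig_i,\qquad d(w)=\sum_i(1-w_i).$$

The trimmed empirical risk is

$$R_n^{\rm tr}(\theta)=\min_{w\in\mathcal W(\theta)}\Big\{\|\bar g_w\|^2+\frac{2d(w)}{\lambda}\Big\}. \tag{5}$$

Let $Q^{\rm tr}$ be the posterior (2) with $R_n^{\rm tr}$ in place of $R_n$. [2] Write $K(a)=-\log\pi(R\le a)$ and $m_u=(q+u)/\varepsilon^2$, and define

$$\bar R(u)=(1+2\tau^2\psi)\inf_{a\ge0}\Big\{\Big(\sqrt a+3\tau\sqrt{\frac{m_u}{n}}\Big)^2+\frac{K(a)+3m_u}{\lambda}\Big\}. \tag{6}$$

**Proposition 2.** *(Oracle Inequality) Suppose only that $\mathrm E[g(D,\theta)g(D,\theta)^\top]\preceq\sigma^2\mathrm{Id}$ for all $\theta$. Then for every $n$, every $\lambda=n\psi>0$ and every $u\ge0$,*

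$$PQ^{\rm tr}\big(R(\tilde\theta)>\bar R(u)\big)\le6e^{-u}\qquad\text{and}\qquad PQ^{\rm tr}R(\tilde\theta)\le\bar R(0).$$

**Remark 4.** The moment equations need not have a solution. Model selection is also covered: if $\pi=\sum_j\pi_j\pi(\cdot|j)$, then $K(a)\le\log\pi_j^{-1}-\log\pi(R\le a|j)$ for every model $j$. The minimization (5) is a semidefinite program. It returns the ordinary criterion whenever $(1,\dots,1)\in\mathcal W(\theta)$ and $\psi g_i^\top\bar g\le1$ for all $i$.

**Remark 5.** Reweighting under a spectral constraint is a standard device in robust statistics; see Diakonikolas, Kane and Pensia (2020), whose stability bound carries a logarithm of the dimension. We cannot afford that factor, because deleting order $p\log p$ observations could change the constant in front of $\kappa_n$. Lemma 2 avoids it. Its moving barrier follows Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013), and determinants play a related role in Cohen, Musco and Pachocki (2016). Lemma 1 combines an elementary inequality of Delyon (2009) with the idea of Catoni (2012) of dominating by the logarithm of a quadratic.

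Both lemmas concern a fixed $\theta$, under the assumption of Proposition 2.

**Lemma 1.** *For every $\gamma\in\Re^q$,*
$$\mathrm E\max_{w\in\mathcal W}\exp\{n\gamma^\top(\bar g_w-\mu)-2d(w)\}\le e^{n\tau^2\|\gamma\|^2/2}.$$

**Proof of Lemma 1:**

Let $F(x)=\log(1+x+x^2/3)$. The function $F(x)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Hence $F(x)\ge x-x^2/6$. Also $F(x)\ge-\log4>-2$.

Put $x_i=\gamma^\top g_i$. For $w\in\mathcal W$ we have $\sum_iw_ix_i^2\le n\tau^2\|\gamma\|^2$, so

$$\sum_iw_ix_i-2d(w)-\frac{n\tau^2\|\gamma\|^2}{6}\le\sum_i\Big[w_i\Big(x_i-\frac{x_i^2}6\Big)-2(1-w_i)\Big]\le\sum_iF(x_i).$$

By independence, $\mathrm E\exp\sum_iF(x_i)\le\exp(n\gamma^\top\mu+n\sigma^2\|\gamma\|^2/3)$. Since $\sigma\le\tau$, the claim follows. ■

**Lemma 2.** *There is a data-dependent $w\in\mathcal W\cap\{0,1\}^n$ with $\mathrm E\,e^{\varepsilon d(w)}\le(1+1/\varepsilon)^q$.*

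**Proof of Lemma 2:**

Let $c=\sigma^2/(1-\varepsilon)$ and $A_0=\varepsilon nc\,\mathrm{Id}$. For $i=1,\dots,n$ define

$$H_i=A_{i-1}+c\,\mathrm{Id},\qquad y_i=g_i^\top H_i^{-1}g_i,\qquad w_i=\mathbf 1[y_i\le\varepsilon],\qquad A_i=H_i-w_ig_ig_i^\top.$$

Each $A_i$ is positive definite, and $\det A_i=(1-w_iy_i)\det H_i$. Moreover,

$$\frac{\det A_{i-1}}{\det H_i}=\det(\mathrm{Id}-cH_i^{-1})\le e^{-c\operatorname{tr}H_i^{-1}},\qquad \frac{e^{\varepsilon(1-w_i)}}{1-w_iy_i}\le1+\frac{y_i}{1-\varepsilon}.$$

The second inequality uses $y_i\le\varepsilon$ when $w_i=1$. When $w_i=0$, it uses $y_i>\varepsilon$ and $e^\varepsilon\le1/(1-\varepsilon)$.

Given $g_1,\dots,g_{i-1}$, the mean of $y_i/(1-\varepsilon)$ is at most $c\operatorname{tr}H_i^{-1}$. Since $e^{-x}(1+x)\le1$, the process $\exp\{\varepsilon\sum_{j\le i}(1-w_j)\}/\det A_i$ is a supermartingale.

Finally, $A_n=n\tau^2\mathrm{Id}-\sum_iw_ig_ig_i^\top\succ0$. Thus $w\in\mathcal W$ and $\det A_n\le(n\tau^2)^q$. It follows that $\mathrm Ee^{\varepsilon d(w)}\le(n\tau^2)^q/\det A_0=(1+1/\varepsilon)^q$. ■

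**Proof of Proposition 2:**

Apply (3) to $\bar g_w$ at the minimizer of (5), and then apply Lemma 1 to $-\gamma$. This gives

$$\mathrm Ee^{-\lambda R_n^{\rm tr}}\le\exp\Big\{-n\gamma^\top\mu+n\Big(\frac{\tau^2}2+\frac1{4\psi}\Big)\|\gamma\|^2\Big\}.$$

Optimizing over $\gamma$, with $L$ now defined from $R_n^{\rm tr}$, yields

$$R(\theta)\le(1+2\tau^2\psi)L(\theta)/\lambda. \tag{7}$$

Next take the weights $w$ of Lemma 2. Divide the inequality of Lemma 1 by its right side, and integrate over $\gamma\sim N(0,\mathrm{Id}/(n\tau^2))$. We obtain

$$\mathrm E\exp\Big\{\frac{n\|\bar g_w-\mu\|^2}{4\tau^2}-2d(w)\Big\}\le2^{q/2}. \tag{8}$$

By Lemma 2, (8) and Markov's inequality, with probability at least $1-2e^{-u}$,

$$d(w)\le m_u,\qquad \|\bar g_w-\mu\|^2\le\frac{4\tau^2(2m_u+q+u)}n\le\frac{9\tau^2m_u}n .$$

By Jensen's inequality, the same two bounds with $u=0$ hold for the expectations.

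Now let $\theta\in G=\{R\le a\}$ and $b_u=(\sqrt a+3\tau\sqrt{m_u/n})^2+2m_u/\lambda$. The bounds above give $P(R_n^{\rm tr}(\theta)>b_u)\le2e^{-u}$ and, by Minkowski's inequality, $\mathrm ER_n^{\rm tr}(\theta)\le b_0$. Insert these in Proposition 1, use (7) and $u\le m_u$, and let $a$ run through a minimizing sequence in (6). ■

## 5 Examples: Minimax GMM risk and quantile regression

We return to the setting of Section 3, with $q=p$. An estimator may be randomized and may use $g$ and all the constants of the class. Define

$$\Delta_n=\frac{2\sigma^2\kappa_n}{n}=\frac{2\sigma^2p\log(p\,n^{\xi+1/2})}{n}.$$

**Theorem 2.** *Suppose $p\log n=o(n)$.*

*(i) Let $R^*\ge0$ tend to zero, and let $\mathcal C_n$ be either $\mathcal M_n(R^*)$ or $\mathcal B_n(R^*)$. Then*

$$\inf_{\hat\theta}\sup_{\mathcal C_n}\mathrm E\big[R(\hat\theta)-R^*\big]=(1+o(1))\Big(\Delta_n+2\sqrt{R^*\Delta_n}\Big).$$

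*This value is attained by a draw from $Q^{\rm tr}$ with the uniform prior, $\varepsilon=(\log n)^{-1/4}$, and the nonrandom $\psi$ in (A.5).*

*(ii) With this prior and this $\varepsilon$, for any positive sequence $\psi=o(\sqrt{\log n})$,*

$$\sup_{\mathcal M_n(0)}PQ^{\rm tr}R(\tilde\theta)\le(1+o(1))\Big(2\sigma^2+\frac1\psi\Big)\frac{\kappa_n}{n}.$$

*In particular, $\psi=\log\log n$ is asymptotically minimax when $R^*=0$.*

*(iii) Fix $\psi$ and $\varepsilon$, and let the prior satisfy G1. There is a constant $C$ such that, on $\mathcal M_n(0)$ and for all large $n$,*
$$PQ^{\rm tr}R(\tilde\theta)\le \frac{Cp\log n}{n},\qquad PQ^{\rm tr}\Big(R(\tilde\theta)>\frac{Cp\log n}{n}\Big)\le n^{-2}.$$

**Remark 6.** Part (i) with $\mathcal C_n=\mathcal B_n(0)$ settles the question of LJT. The logarithm cannot be removed by any estimator, even for bounded $p$. The two classes have the same minimax constant, so G3 and G5 give no first-order statistical advantage. Part (iii) extends the conclusions of their Theorem 1 to all $p=o(n/\log n)$ without G3 and G5. Their almost sure statement follows from the Borel–Cantelli lemma.

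Particular models can do better than the minimax bound. Consider quantile regression at level $\alpha\in(0,1)$, with $g(D,\theta)=X(\mathbf 1[Y\le X^\top\theta]-\alpha)$. We keep the assumptions of Proposition 2 of LJT:

1. The conditional $\alpha$-quantile of $Y$ is $X^\top\theta^*$ for some $\theta^*\in\Theta_n$.
2. The coordinates of $X$, the conditional density of $Y$, and the operator norm $\|\mathrm EXX^\top\|$ are bounded by constants.

**Theorem 3.** *Suppose $p\log n=o(n)$, and let $Q$ be the ordinary posterior for quantile regression.*

*(i) For any prior satisfying G1, there is a constant $C$ such that, for all large $n$ and all $\lambda>0$,*
$$PQ\,R(\tilde\theta)\le C\Big(\frac pn+\frac{p\log n}{\lambda}\Big).$$

*(ii) Let the prior be uniform and $\lambda=n\psi$ with $\psi$ fixed. There are a constant $c>0$ and distributions satisfying the assumptions, with all three bounds equal to one, for which $PQ\,R(\tilde\theta)\ge cp\log n/n$ for all large $n$.*

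**Remark 7.** Taking $\lambda=n\log n$ gives the rate $p/n$. Pan and Zhou (2021) obtain this order for the squared error of the usual quantile regression estimator, with sub-Gaussian covariates and a lower bound on the density. Part (i) concerns the GMM risk and needs neither condition.

## 6 Discussion

We have determined the minimax GMM risk and the range of dimensions in which the ordinary Gibbs posterior reaches its order. Several issues remain.

1. The trimmed criterion uses $\sigma$. Any constant upper bound preserves the rate, but the constant in the risk then involves that upper bound. We have not proved sharp adaptation to unknown $\sigma$ or $R^*$.

2. The lower bounds concern worst cases, and the least favorable problems change with $n$, as G1–G5 permit. They do not imply that every fixed model needs the logarithm.

3. Each evaluation of (5) is a convex problem, but we make no claim about the cost of sampling from the posterior.

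4. The ranking application of LJT is not treated here.

## Notes

[1] LJT state G2 through separate second moment bounds for $g(D,\theta^*)$ and $g(D,\theta)-g(D,\theta^*)$ at a root $\theta^*$. This is equivalent to our G2, for some $\sigma$, together with $R^*=0$. Brackets in G5 have their usual meaning (van der Vaart and Wellner 1996). We take $c_1,c_2$ at least as large as the constants in Lemma 4(d), which depend only on $\xi$.

[2] The set $\mathcal W(\theta)$ is compact and contains $w=0$. The value (5) is lower semicontinuous in $(g_1,\dots,g_n)$, and hence measurable.

## Appendix

Throughout, $n$ is large, $p\log n=o(n)$, and $C$ denotes a constant that may change from line to line. We use repeatedly that $\kappa_n\asymp B^2\asymp p\log n$, so that $p=o(\kappa_n)$ and $B\to\infty$. Put

$$r_0=n^{-\xi-1/2},\qquad r=r_0\log n,\qquad v=p^{-1/2}(1,\dots,1)^\top .$$

We first prove three lemmas. They give the prior mass bound, the geometry of the least favorable problems, and a binomial estimate.

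**Lemma 3.** *Assume G4, and let $a_n=(\sqrt{R^*}+\sqrt{p/n})^2$. Then $K(a_n)\le\kappa_n+p\log(2\log n)$ for the uniform prior, and $K(a_n)\le Cp\log n$ under G1.*

**Proof of Lemma 3:**

Let $\theta^*$ minimize $R$, and let $\theta\in\Theta_n$ satisfy $\|\theta-\theta^*\|\le r_0/\sqrt p$. Then $|\theta-\theta^*|_1\le r_0$. By G4, every coordinate of $\mu(\theta)-\mu(\theta^*)$ is at most $n^{-1/2}$ in absolute value, so $R(\theta)\le a_n$. This gives the bound under G1.

The set of these $\theta$ contains a Euclidean ball of radius $r_0/(2\sqrt p)$. Its uniform prior mass is therefore at least $\{r_0/(2p\log n)\}^p$. ■

Define the smooth function

$$J(x)=\sum_{k=1}^p\Big(\sqrt{x_k^2+\{r_0/(4p)\}^2}-\frac{r_0}{4p}\Big).$$

It satisfies $J\ge0$, $|\partial_kJ|\le1$ and $|x|_1-r_0/4\le J(x)\le|x|_1$.

**Lemma 4.** *There are disjoint sets $C_1,\dots,C_M\subset\frac23\Theta_n$, called cells, and smooth functions $\phi_j:\Re^p\to[0,1]$ with the following properties.*

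*(a) $\log M=\kappa_n+O(p)$.*

*(b) $\phi_j$ vanishes outside $C_j$, and $|\partial_k\phi_j|\le3/r$.*

*(c) The plateaus $\{\phi_j=1\}$ have equal volumes, whose sum is at least one.*

*(d) If $f$ is nonrandom and $D=(D^{(1)},\dots,D^{(M)})$ has coordinates bounded by $n$, then*

$$g(D,\theta)=\Big\{f(\theta)+\sum_j\phi_j(\theta)D^{(j)}\Big\}v \tag{A.1}$$

*satisfies G5 with constants depending only on $\xi$.*

**Proof of Lemma 4:**

An $\ell_1$ ball of radius $s$ has volume $(2s)^p/p!$, and $\frac12\Theta_n$ contains a cube of side $\log n$. Hence a maximal subset of $\frac12\Theta_n$ that is $2r$-separated in $\ell_1$ has at least $M=\lceil p!/(4r_0)^p\rceil$ points. This $M$ satisfies (a).

Take $M$ of these points $\theta_j$, and let $C_j$ be the open $\ell_1$ ball of radius $r$ about $\theta_j$. Choose a smooth $\chi:\Re\to[0,1]$ with $|\chi'|\le3$, equal to one on $(-\infty,1/4]$ and to zero on $[3/4,\infty)$. Set $\phi_j(\theta)=\chi(J(\theta-\theta_j)/r)$. Then (b) holds.

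Each plateau contains an $\ell_1$ ball of radius $r/4$. Their total volume is at least $M(r/2)^p/p!\ge\{(\log n)/8\}^p\ge1$, which proves (c).

For (d), the map $(\eta,\theta)\mapsto\eta^\top[g(D,\theta)-\mu(\theta)]$ does not involve $f$. It is Lipschitz with constant $Cn^{\xi+2}$, uniformly in $D$. A Euclidean net of the indices therefore yields at most $(Cn^{\xi+3}/\delta)^{2p}$ brackets of width $\delta$. ■

**Lemma 5.** *Let $\nu=n\sigma^2/B^2$, $0\le t\le\sigma$, $k=\nu+nt/B$, and $S\sim\mathrm{Binomial}(n,\nu/n)$. Uniformly over integers $j\in[k-\sqrt k,k]$,*

$$P(S=j)\ge(8k)^{-1/2}\exp\{-(1+o(1))I(t)-2\}.$$

**Proof of Lemma 5:**

Here $\nu\to\infty$ and $k=o(n)$. The standard Stirling bound for binomial coefficients gives $P(S=j)\ge(8j)^{-1/2}e^{-H(j)}$, where

$$H(x)=x\log\frac x\nu+(n-x)\log\frac{n-x}{n-\nu}.$$

The function $H$ is convex and $j\in[\nu-\sqrt\nu,k]$, so it suffices to bound $H$ at these two endpoints.

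Applying $\log y\le y-1$ to both terms gives $H(\nu-\sqrt\nu)\le(1-\nu/n)^{-1}\le2$. Applying it to the second term only gives

$$H(k)\le I(t)+\frac{(k-\nu)^2}{n-\nu}\le I(t)+\frac{2nt^2}{B^2}.$$

Since $I(t)\ge nt^2/\{2(\sigma^2+Bt/3)\}$, the last term is $O(1/B)\,I(t)$. ■

**Proof of Theorem 1:**

For (i): Fix $\theta$ with $\rho=\|\mu(\theta)\|>0$, and let $U=\mu^\top g(D,\theta)/\rho$. Then $\mathrm EU=\rho$, $\mathrm EU^2\le\sigma^2$ and $|U|\le B$. Because $(e^x-1-x)/x^2$ is increasing, for every scalar $\gamma>0$,

$$\log\mathrm Ee^{-\gamma U}\le-\gamma\rho+\frac{\sigma^2}{B^2}(e^{\gamma B}-1-\gamma B).$$

Together with (3), this gives

$$L(\theta)\ge n\gamma\rho-\frac{n\sigma^2}{B^2}(e^{\gamma B}-1-\gamma B)-\frac{n\gamma^2}{4\psi}.$$

Choose $\gamma$ so that $t=\sigma^2(e^{\gamma B}-1)/B$ and $s=\gamma/(2\psi)$ add up to $\rho$. The right side then equals $I(t)+\lambda s^2$. This function of $(t,s)$ is convex and vanishes at the origin. Hence $(t,s)/\max\{1,L(\theta)/\kappa_n\}$ is feasible in (4), and

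$$\sqrt{R(\theta)}\le\Gamma_n\max\{1,L(\theta)/\kappa_n\}. \tag{A.2}$$

We use Talagrand's inequality in the following form (Massart 2007, (5.50)). Let $V$ be the supremum of the absolute sample means of countably many centered functions, each bounded by $b$ and with variance at most $\sigma^2$. Then, with probability at least $1-e^{-u}$,

$$V\le2\mathrm EV+\sigma\sqrt{2u/n}+4bu/(3n).$$

Apply this at a single $\theta$ to $V=\|\bar g-\mu\|$, with $b=2B$ and $\mathrm EV\le\sigma\sqrt{p/n}$. For $\theta\in G=\{R\le p/n\}$, it gives $\lambda R_n(\theta)\le C(p+u+u^2B^2/n)$ with probability at least $1-e^{-u}$. Proposition 1(i) now yields

$$PQ\big(L(\tilde\theta)>K(p/n)+C(p+u+u^2B^2/n)\big)\le4e^{-u},\qquad u\ge0. \tag{A.3}$$

Since $B^2=o(n)$, the positive part of $L(\tilde\theta)-K(p/n)$ has $L_2(PQ)$ norm $O(p)=o(\kappa_n)$. Both bounds in mean follow from (A.2) and Lemma 3. The probability bound follows by taking $u=3\log n$ in (A.3).

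For (ii): Choose $(t_0,s_0)$ feasible in (4) with $t_0+s_0=\min\{\Gamma_n,\sigma\sqrt\delta\}$. Put

$$(t,s)=(1-\delta)(t_0,s_0),\qquad\rho=(1-\delta)(t+s),\qquad b=(1-\delta)B.$$

By convexity, $I(t)+\lambda s^2\le(1-\delta)\kappa_n$.

We first construct the problem. Let $\omega(x)=x-x^2/4$ for $x\le2$ and $\omega(x)=1$ for $x>2$. Fix $\theta^*$ of norm $\frac34\sqrt p\log n$. In (A.1) take

$$f(\theta)=\rho\,\omega\big(\sqrt p\,n^\xi J(\theta-\theta^*)/\rho\big),\qquad D^{(j)}=-b\,(T_j-\nu/n),$$

where the $T_j$ are independent Bernoulli variables with mean $\nu/n=\sigma^2/B^2$.

Then $\mu=fv$ vanishes at $\theta^*$ and satisfies G4. Condition G2 holds because $\rho^2+(1-\delta)^2\sigma^2\le\sigma^2$, and G3 holds because $\rho+b\le B$. By Lemma 4(d), the problem lies in $\mathcal B_n(0)$.

Let $W=\{f<\rho\}$. Outside $W$ the risk equals $\rho^2=(1-\delta)^4\min\{\Gamma_n^2,\delta\sigma^2\}$. It therefore suffices to show that $Q(W)\to0$ in probability.

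The set $W$ lies in an $\ell_1$ ball of radius $Cn^{-\xi}$ about $\theta^*$, so it meets no cell. Put $\beta=p\sqrt\lambda\,n^\xi$. Since $\omega(x)\ge x/2$ on $[0,2]$, we have on $W$

$$\lambda R_n=\lambda f^2\ge\frac{\beta^2J(\theta-\theta^*)^2}{4p}\ge\beta J(\theta-\theta^*)-p.$$

As $\beta r_0=p\sqrt\psi$, it follows that

$$\int_We^{-\lambda R_n}\,\mathrm d\theta\le e^{p+\beta r_0/4}(2/\beta)^p=e^{-\kappa_n+O(p)}. \tag{A.4}$$

It remains to bound the normalizing integral from below. Let $S_j$ be the sum of the $n$ observed copies of $T_j$, and let $k=\nu+nt/B$. Call cell $j$ *favorable* if $k-\sqrt k\le S_j\le k$. This interval contains at least $\sqrt k/2$ integers. By Lemma 5, the cells are favorable independently, with a common probability $\varpi\ge e^{-I(t)-o(\kappa_n)}$.

Lemma 4(a) gives $M\varpi\to\infty$. By Chebyshev's inequality, with probability tending to one, at least a fraction $\varpi/2$ of the cells are favorable.

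On the plateau of a favorable cell,

$$\|\bar g\|=\Big|\rho-\frac{b(S_j-\nu)}n\Big|=(1-\delta)s+\frac{b(k-S_j)}n\le s+\frac{B\sqrt k}n.$$

Moreover, $\lambda B^2k/n^2=\psi(\sigma^2+Bt)=o(\kappa_n)$ and $\lambda s^2\le\kappa_n$. Hence $\lambda R_n\le\lambda s^2+o(\kappa_n)$ there. By Lemma 4(c), with probability tending to one,

$$\int_{\Theta_n}e^{-\lambda R_n}\,\mathrm d\theta\ge e^{-I(t)-\lambda s^2-o(\kappa_n)}\ge e^{-(1-\delta)\kappa_n-o(\kappa_n)}.$$

Comparison with (A.4) gives $Q(W)\le e^{-\delta\kappa_n+o(\kappa_n)}$ on this event. The last assertion of (ii) follows from (i) by letting $\delta\downarrow0$.

For (iii): Let $I(t_1)=\kappa_n$. By Remark 2, $t_1\sim\Gamma_n$ in this regime. Use the construction of (ii) with $\delta=1/2$, $s=0$ and

$$t=\frac{\xi}{2\xi+3}\min\{t_1,\sigma\}.$$

Since $I(x)\le nx^2/(2\sigma^2)$, we have $t_1\ge\sigma\sqrt{2\kappa_n/n}$, and so $B/n=o(t)$. Decrease $t$ by at most $B/n$ so that $k$ is an integer. Then $\rho=t/2\asymp\min\{\Gamma_n,1\}$, and the problem again lies in $\mathcal B_n(0)$. Convexity and $\kappa_n\le(\xi+3/2)p\log n$ give $I(t)\le\frac\xi2p\log n$.

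Now call cell $j$ favorable if $S_j=k$. On its plateau, $R_n=0$ exactly. Here $p\to\infty$, so $\log n=o(\kappa_n)$. Lemma 5 and Chebyshev's inequality show that, with probability tending to one, the favorable plateaus have total volume at least $\exp\{-\frac\xi2p\log n-o(\kappa_n)\}$.

The volume of $W$ is at most $(Cn^{-\xi})^p$. For every $\lambda>0$, $Q(W)$ is at most the volume of $W$ divided by that of the favorable plateaus. This ratio tends to zero. ■

**Proof of Theorem 2:**

We begin with the upper bounds. Take the uniform prior and $\varepsilon=(\log n)^{-1/4}$, so that $\tau\to\sigma$ and $m_0=p\sqrt{\log n}=o(\kappa_n)$. Define

$$A=\sqrt{R^*}+\sqrt{p/n}+3\tau\sqrt{m_0/n},\qquad K'=\kappa_n+p\log(2\log n)+3m_0.$$

Then $A=\sqrt{R^*}+o(\sqrt{\Delta_n})$ and $K'\sim\kappa_n$. By Proposition 2 and Lemma 3, uniformly on $\mathcal M_n(R^*)$,

$$PQ^{\rm tr}R(\tilde\theta)\le\Big(2\tau^2+\frac1\psi\Big)\Big(\psi A^2+\frac{K'}n\Big).$$

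With the choice

$$\psi=\frac{1}{\tau A}\sqrt{\frac{K'}{2n}}, \tag{A.5}$$

the right side equals

$$\big(A+\tau\sqrt{2K'/n}\big)^2=\big\{\sqrt{R^*}+(1+o(1))\sqrt{\Delta_n}\big\}^2.$$

This proves the upper bound in (i). If $R^*=0$ and $\psi=o(\sqrt{\log n})$, then $\psi A^2=o(\kappa_n/n)$, which proves (ii). Part (iii) follows from Proposition 2 and Lemma 3 with $a=p/n$, using $u=0$ and $u=3\log n$.

For the lower bound we use the classical method of many disjoint bumps, as in Korostelev (1993). Fix $\delta\in(0,1)$, and put

$$b=(1-\delta)\sigma,\qquad a=(1-\delta)\sqrt{2\kappa_n/n},\qquad\rho=ab=(1-\delta)^2\sqrt{\Delta_n}.$$

In (A.1) take the constant function $f=\sqrt{R^*}+\rho$. Under $P_0$, let the coordinates of $D$ be independent and uniform on $\{-b,b\}$. Obtain $P_j$, $1\le j\le M$, by changing the mean of coordinate $j$ to $-\rho$ and keeping the same support.

Under $P_j$ we have $\mu=\{\sqrt{R^*}+\rho(1-\phi_j)\}v$, so $\min R=R^*$. The conditions hold for the following reasons.

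- G2 holds because $(\sqrt{R^*}+\rho)^2+b^2\le\sigma^2$ for large $n$.
- G3 holds because $g$ is bounded by a constant.
- G4 holds because $3\rho/(r\sqrt p)=O(n^\xi/\sqrt{\log n})$.
- G5 holds by Lemma 4(d).

Thus $(P_j,g)\in\mathcal B_n(R^*)$ for all $j\ge1$, with the same $g$.

Let $\Lambda_j$ be the log-likelihood ratio of the sample under $P_j$ against $P_0$. Since $a\to0$, under $P_j$ it has mean $(1+o(1))na^2/2=(1+o(1))(1-\delta)^2\kappa_n$ and variance $O(\kappa_n)$. With $x=(1-\delta)\kappa_n$, Chebyshev's inequality gives $P_j(\Lambda_j>x)=o(1)$, uniformly in $j$. The cells are disjoint, so every estimator satisfies

$$\frac1M\sum_jP_j(\hat\theta\in C_j)\le\frac{e^x}{M}\sum_jP_0(\hat\theta\in C_j)+o(1)\le\frac{e^x}M+o(1)=o(1).$$

Under $P_j$, the excess risk is nonnegative everywhere and equals $\rho^2+2\rho\sqrt{R^*}$ outside $C_j$. The minimax excess risk is therefore at least

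$$(1-o(1))(1-\delta)^4\big(\Delta_n+2\sqrt{R^*\Delta_n}\big).$$

Let $\delta\downarrow0$ and use $\mathcal B_n(R^*)\subset\mathcal M_n(R^*)$. ■

**Proof of Theorem 3:**

For (i): Condition G2 holds because $gg^\top\preceq XX^\top$. The bounds on the density and the covariates give $|\mu(\theta)-\mu(\theta')|_\infty\le C|\theta-\theta'|_1$. This Lipschitz bound is all that the proof of Lemma 3 uses, so $K(p/n)\le Cp\log n$.

Let $V=\sup_\theta\|\bar g(\theta)-\mu(\theta)\|$. Then $R\le2R_n+2V^2$. Nonnegativity of the relative entropy of $Q$ with respect to $\pi$ gives $\lambda\int R_n\,\mathrm dQ\le-\log Z$. On $G=\{R\le p/n\}$ we have $\mathrm ER_n\le Cp/n$. Bounding $-\log Z$ as in the proof of Proposition 1, we obtain

$$PQ\,R(\tilde\theta)\le C\Big(\frac pn+\frac{p\log n}\lambda\Big)+2\,\mathrm EV^2.$$

It remains to show that $\mathrm EV^2\le Cp/n$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^p$ points, and let $e_i$ be independent random signs. By symmetrization, $\mathrm EV^2\le16n^{-2}\mathrm E\max_{\eta\in\mathcal N}V_\eta^2$, where

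$$V_\eta=\sup_\theta\Big|\sum_ie_ia_i(\mathbf 1[Y_i\le X_i^\top\theta]-\alpha)\Big|,\qquad a_i=\eta^\top X_i.$$

Condition on the data. The sets $\{y\le x^\top\theta\}$ have VC dimension at most $p+1$. Under any probability measure, their $L_2$ covering numbers at scale $\delta$ are at most $(C/\delta)^{Cp}$ (van der Vaart and Wellner 1996, Theorem 2.6.4). Apply this to the measure with masses $a_i^2/\|a\|^2$. Dudley's entropy integral then gives $\mathrm E_eV_\eta\le C\sqrt p\,\|a\|$.

By the bounded differences inequality, $V_\eta$ exceeds its conditional mean by $\|a\|\sqrt{2u}$ with probability at most $e^{-u}$. Also $\|a\|^2\le\|\sum_iX_iX_i^\top\|$. A union bound over $\mathcal N$ and integration in $u$ give

$$\mathrm E_e\max_{\eta\in\mathcal N}V_\eta^2\le Cp\,\Big\|\sum_iX_iX_i^\top\Big\|.$$

For independent positive semidefinite $p\times p$ matrices $A_i$ of norm at most $b$, the matrix Chernoff inequality states that

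$$\mathrm E\Big\|\sum_iA_i\Big\|\le(e-1)\Big\|\sum_i\mathrm EA_i\Big\|+b\log p$$

(Tropp 2015, Theorem 5.1.1). With $A_i=X_iX_i^\top$ and $b=Cp$, the right side is at most $Cn$. Hence $\mathrm EV^2\le Cp/n$.

For (ii): Put $\rho^2=p\log n/(16\lambda)$, which tends to zero. Let $X$ consist of a constant one and $p-1$ independent random signs, so that $\mathrm EXX^\top=\mathrm{Id}$. Let $Y$ be independent of $X$, with a density bounded by one and a distribution function satisfying

$$F_Y(y)=\alpha+\max\{-\rho,\min(y,\rho)\}\qquad\text{for }|y|\le p\log n.$$

The assumptions hold with $\theta^*=0$. On $\Theta_n$ we have $|X^\top\theta|\le p\log n$. Bessel's inequality applied to $\mu(\theta)=\mathrm E[X(F_Y(X^\top\theta)-\alpha)]$ therefore gives $R(\theta)\le\rho^2$.

Suppose $\|\theta\|\ge\rho$, and put $U=X^\top\theta/\|\theta\|$. Then $\mathrm EU^2=1$ and $\mathrm EU^4\le3$, so the Paley–Zygmund inequality gives $P(|U|\ge1/2)\ge3/16$. Consequently,

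$$\|\mu(\theta)\|\ge\frac{\theta^\top\mu(\theta)}{\|\theta\|}\ge\rho\,\mathrm E\min\{|U|,U^2\}\ge\frac{3\rho}{64}.$$

Finally, $\mathrm ER_n(\theta)\le\rho^2+p/n$ on $\Theta_n$. By the inequalities of Jensen and Markov, with probability at least $1/2$,

$$Z\ge\exp\Big(-\lambda\int R_n\,\mathrm d\pi\Big)\ge e^{-2\lambda\rho^2-2\psi p}=n^{-p/8}e^{-2\psi p}.$$

Since $\pi(\|\theta\|<\rho)=(16\psi n\log n)^{-p/2}$, we have $Q(\|\theta\|<\rho)=o(1)$ on this event. Thus $PQ\,R(\tilde\theta)\ge(1/2-o(1))(3\rho/64)^2$, which is of order $p\log n/n$. ■
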